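# HOW MANY DIAGNOSTIC QUERIES MUST BE MISSED? OPTIMAL ACQUISITION FOR BEST-AGENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query generator helps to compare AI agents only if the informative queries it proposes are actually evaluated. The existing general guarantee for diagnostic acquisition subtracts the number of missed opportunities, which may grow linearly with the budget. We determine how small this loss can be made. Suppose each round offers at most $N$ candidates, the diagnostic thresholds are $u<\gamma$, and the diagnostic regions are described by one of $M$ known hypotheses. We give an acquisition rule that, with probability at least $1-\delta$, misses at most $4N(\gamma-u)^{-2}\log(M/\delta)$ opportunities over an unlimited number of rounds. The rule needs no warmup and allows any adaptive generator and any changing leader–challenger pair. The constant 4 cannot be reduced. The bound follows from a general inequality that contains the earlier guarantee as a special case. A matching converse shows that this inequality gives the exact minimax error exponent for the diagnostic count and the exact leading constant for the number of missed opportunities.

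## 1 INTRODUCTION

Two strong AI agents often behave alike on most inputs. An evaluator can use a generator to propose *diagnostic queries*, on which they differ, but it must still decide which proposal to run. It then sees one noisy comparison, and only for the chosen query.

Anonymous (2026) formalized this problem and introduced Diagnostic Agent Selection via Exploration (DASE). Their main theorem states that, with probability at least $1-\delta$, the number of diagnostic queries selected in $B$ rounds satisfies

$$N_{\rm diag}(B)\ \ge\ Q_B-L_B-\sqrt{\tfrac B2\log\tfrac1\delta}. \tag{1}$$

Here $Q_B$ is the generator's cumulative probability of offering a diagnostic query, and $L_B$ counts the offers that were missed. The bound is useful only when $L_B$ is controlled. Their explicit guarantees achieve this for a fixed agent pair, after a warmup that makes the estimates uniformly accurate.

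Several lines of work bear on (1). Freedman (1973) bounded adapted counts in terms of their conditional probabilities, and Storopoli (2026) found the exact extremal tails. These results concern the square-root term and leave $L_B$ untouched. Contextual bandit algorithms for $M$ candidate mean functions give $L_B=O(\sqrt{NB\log M}/(\gamma-u))$, and their square-root regret is unavoidable for general classes even under a constant gap (Foster & Rakhlin, 2020). Faster rates use further structure, such as a small eluder dimension (Russo & Van Roy, 2013). Constant satisficing regret is known for a fixed set of arms (Michel et al., 2023; Feng et al., 2024). The closest results are horizon-free mistake bounds for finite classes. Filmus et al. (2024) treat bandit feedback without stochastic noise, and Wu et al. (2023) treat noisy labels that are observed whatever the learner chooses. Both obtain expected mistake bounds that are optimal up to constant factors. Our setting has both noise and bandit feedback, and we obtain exact exponents and leading constants.

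We propose Weighted Diagnostic Acquisition (WDA), which keeps weights on hypotheses about the diagnostic regions. It handles abstaining hypotheses as in the specialist framework of Freund et al. (1997). It chooses the query and the weight update together through a minimax problem, an idea taken from exploration by optimization (Lattimore & Szepesvári, 2020; Lattimore & György, 2021; Foster et al., 2022). We bound the value of this problem by a tilted form of the function of Gallager (1965), using a power-tilted posterior as in Arıkan (1996). The converse adapts the sphere-packing principle (Shannon et al., 1967) and the method of types.

The paper has three main results. First, we prove an inequality that contains (1) and, when one hypothesis is correct, yields

$$N_{\rm diag}(B)\ \ge\ Q_B-\frac{4N}{(\gamma-u)^2}\log\frac M\delta-\sqrt{\tfrac B2\log\tfrac1\delta}$$

for changing pairs and without warmup. Second, we show that no acquisition rule has a better worst-case error exponent than the general inequality provides. Third, we find the minimax number of missed opportunities up to a factor $1+o(1)$. These improvements concern WDA, not the original DASE score, and they use bounded outcomes and a hypothesis class. Our converse shows that some restriction of the latter kind is necessary.

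## 2 PROBLEM SETUP

### 2.1 Setting

There are $K\ge2$ agents. Evaluating agent $i$ on query $x$ gives an outcome $Y_i(x)\in[0,1]$ with mean $\mu_i(x)$. Outcomes of different agents may be dependent.

Let $\mathcal F_{t-1}$ be the information available before round $t$. It determines the target pair $(I_t,J_t)$. A generator then produces a finite nonempty candidate set $\mathcal C_t$, including any fixed pool. The information at this point is $\mathcal G_t$, with $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$. An *acquisition rule* selects $x_t\in\mathcal C_t$, possibly at random, and observes all outcomes. We assume $\mathbb E[Y_i(x_t)\mid\mathcal G_t,x_t]=\mu_i(x_t)$. The pair and the generator are otherwise arbitrary.

### 2.2 Diagnostic opportunities

We use the counts of Anonymous (2026). Write $D_t=\mu_{I_t}-\mu_{J_t}$, and let $0<u_t\le\gamma_t$ be the thresholds assigned to the current pair. Define

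$$H_t=\mathbf 1\Big\{\max_{x\in\mathcal C_t}|D_t(x)|\ge\gamma_t\Big\},\qquad Z_t=\mathbf 1\{|D_t(x_t)|\ge u_t\},\qquad q_t=\mathbb E[H_t\mid\mathcal F_{t-1}],$$

$$Q_B=\sum_{t\le B}q_t,\qquad L_B=\sum_{t\le B}H_t(1-Z_t),\qquad N_{\rm diag}(B)=\sum_{t\le B}Z_t .$$

We also write $L_\infty=\sup_BL_B$.

### 2.3 Diagnostic maps

Fix margins $0\le a<b<1$, and attach an interval to each of four labels:

$$\mathcal J(+)=[b,1],\qquad \mathcal J(-)=[-1,-b],\qquad \mathcal J(0)=[-a,a],\qquad \mathcal J(*)=[-1,1].$$

In each round, a *diagnostic map* $h$ uses $\mathcal G_t$ either to abstain or to give every candidate a label $h_t(x)$, with at least one label in $\{+,-\}$.

- The map is *sound* if its labels always satisfy $D_t(x)\in\mathcal J(h_t(x))$, and $|D_t(x)|\ge u_t$ whenever $h_t(x)\ne0$.
- The map is *complete* if it never abstains when $H_t=1$.

Let $L_B^h\le L_B$ count the missed opportunities in rounds where $h$ abstains. For a complete map, $L_B^h=0$.

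The evaluator has a list of $M$ maps and does not know which are sound. Throughout, $N$ is an integer with $N\ge\min\{M,|\mathcal C_t|\}$ for all $t$.

The main example has common thresholds $0<u<\gamma<1$ and $(a,b)=(u,\gamma)$. A hypothesized gap $\tilde D_t$ assigns $\pm$ when $\pm\tilde D_t(x)\ge\gamma$, assigns $0$ when $|\tilde D_t(x)|<u$, and assigns $*$ otherwise. It abstains if no label is $\pm$. The resulting map is sound and complete if it places every true gap in the correct one of these four classes, so the means themselves need not be modeled. We call a problem *$M$-realizable* if it has these thresholds and margins, at most $N$ candidates per round, and a list of $M$ maps of which at least one is sound and complete.

## 3 ALGORITHM

### 3.1 Overview

WDA replaces only the acquisition step. It maintains a probability vector $w_t$ on the maps, starting from $w_0(h)=1/M$. Each step is chosen so that the risk of a miss is offset by growth in the weight of every sound map that does not abstain. Weights cannot exceed one, which limits the total number of misses.

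The parameters are $\lambda,\rho>0$. Put $s=1/(1+\rho)$, and let $P_d(y)=(1+yd)/2$ be the law on $y\in\{-1,1\}$ with mean $d$. Define

$$G(\lambda,\rho)=\sum_{y=\pm1}\Big[\tfrac1N\big(e^{-\lambda}P_b(y)\big)^s+\big(1-\tfrac1N\big)P_a(y)^s\Big]^{1/s},\qquad g(\lambda,\rho)=\max\{G(\lambda,\rho),e^{-\lambda}\}.$$

Jensen's inequality gives $g\le1$. We call $(\lambda,\rho)$ *admissible* if $G(\lambda,\rho)\le e^{-\lambda}$.

### 3.2 Acquisition procedure

**Active maps.** Let $A_t$ be the set of maps that do not abstain. If it is empty, WDA follows an arbitrary fallback rule, such as DASE, and keeps its weights. Otherwise, set $v_h=w_{t-1}(h)/w_{t-1}(A_t)$ for $h\in A_t$.

**Query acquisition.** Find a distribution $\xi$ on $\mathcal C_t$ and strictly positive distributions $v'(\cdot\mid x,y)$ on $A_t$ such that, for every $h\in A_t$,

$$\sum_{x\in\mathcal C_t}\xi(x)\,e^{-\lambda\mathbf 1\{h_t(x)\ne0\}}\max_{d\in\mathcal J(h_t(x))}\ \sum_{y=\pm1}P_d(y)\Big(\frac{v_h}{v'(h\mid x,y)}\Big)^{\rho}\ \le\ g. \tag{2}$$

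Draw $x_t\sim\xi$ and evaluate the agents.

**Weight update.** Draw a sign $S_t$ with mean $Y_{I_t}(x_t)-Y_{J_t}(x_t)$ and include it in $\mathcal F_t$. Set $w_t(h)=w_{t-1}(A_t)\,v'(h\mid x_t,S_t)$ for $h\in A_t$, and leave the other weights unchanged.

Lemma 5 shows that (2) always has a solution and expresses it as a convex program in $O(M|\mathcal C_t|)$ variables. Only countably many label patterns and weight vectors can arise, and we fix one solution for each.

## 4 THEORETICAL ANALYSIS

We begin with the guarantees for WDA and then show that they are optimal. Appendices A and B contain the proofs.

### 4.1 Diagnostic-query acquisition

**Theorem 1** (Diagnostic acquisition with controlled missed opportunities)**.** *Run WDA with any $\lambda,\rho>0$. Let $h$ be a sound map in the list, and let $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, simultaneously for all $B$,*

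$$N_{\rm diag}(B)\ \ge\ \frac1\lambda\Big[\sum_{t\le B}\log\frac1{1-q_t+q_tg}-\rho\log M-\log\frac1\delta\Big]-L_B^h .$$

*(ii) If $(\lambda,\rho)$ is admissible, then with probability at least $1-\delta$, simultaneously for all $B$,*

$$L_B\ \le\ L_B^h+\frac{\rho\log M+\log(1/\delta)}{\lambda}.$$

To recover (1), take the list consisting of the map that always abstains, which is sound in every problem. Then WDA is the fallback rule, $M=N=1$, $g=e^{-\lambda}$, and $L_B^h=L_B$. The proof uses no assumption on outcomes in this case. Hoeffding's lemma gives

$$-\log(1-q+qe^{-\lambda})\ \ge\ \lambda q-\lambda^2/8, \tag{3}$$

and the choice $\lambda=\sqrt{8\log(1/\delta)/B}$ yields exactly (1). With a complete map, the uncontrolled term disappears.

**Corollary 2** (An explicit guarantee)**.** *Suppose the list contains a sound and complete map. Run WDA with $\rho=1$ and $\lambda=\lambda_1:=(b-a)^2/(4N)$, and put*

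$$\ell(\delta)=\frac{4N}{(b-a)^2}\log\frac M\delta .$$

*Each of the following holds with probability at least $1-\delta$:*

*(a) $L_\infty\le\ell(\delta)$.*

*(b) For a given $B$, $\ N_{\rm diag}(B)\ge Q_B-\ell(\delta)-\sqrt{(B/2)\log(1/\delta)}$.*

*(c) For all $B$ simultaneously, $\ N_{\rm diag}(B)\ge(1-\lambda_1/2)Q_B-\ell(\delta)$.*

This rule does not depend on $B$ or $\delta$. Part (c) remains informative when opportunities are so rare that $Q_B\ll\sqrt B$.

**Infinite classes.** Suppose the thresholds $u<\gamma<1$ are common to all pairs, and $(\mu_i)_{i\le K}$ is uniformly within $\epsilon=(\gamma-u)/16$ of one of $M$ known models. Let each model assign $\pm$ when $\pm\tilde D_t\ge\gamma-2\epsilon$, assign $0$ when $|\tilde D_t|<u+2\epsilon$, and assign $*$ otherwise. The approximating model has $|\tilde D_t-D_t|\le2\epsilon$, so its map is sound and complete for $(a,b)=(u+4\epsilon,\gamma-4\epsilon)$. Corollary 2 therefore holds with $\ell(\delta)=16N(\gamma-u)^{-2}\log(M/\delta)$. The class enters only through one covering number.

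**Comparison with random sampling.** Suppose $q_t\ge p$ in every round, and a deployment query is diagnostic with probability at most $p_0$ for every pair. By the Azuma–Hoeffding inequality, sampling from the deployment distribution collects at most $p_0B+\sqrt{(B/2)\log(2/\delta)}$ diagnostic queries with probability at least $1-\delta/2$. By part (b), WDA exceeds this count by at least

$$(p-p_0)B-\ell(\delta/2)-\sqrt{2B\log(2/\delta)}$$

with probability at least $1-\delta$. Unlike Corollary 4 of Anonymous (2026), this comparison allows the pair to change and does not involve $L_B$.

### 4.2 Optimality

Fix $N\ge2$, thresholds $0<u<\gamma<1$, and a coverage level $p\in(0,1]$. Take $(a,b)=(u,\gamma)$. Define

$$\mathcal P^*(B,k,M)=\inf_{\text{rules}}\ \sup_{M\text{-realizable problems}}\mathbb P\big(N_{\rm diag}(B)\le k,\ Q_B\ge pB\big),$$

$$\Psi(B,k,M)=\inf_{\lambda,\rho>0}M^\rho e^{\lambda k}\big(1-p+p\,g(\lambda,\rho)\big)^B .$$

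The first infimum is over all randomized acquisition rules.

**Theorem 3** (Minimax failure probability)**.** *There is a constant $c=c(N,u,\gamma,p)$ such that, for all $B,M\ge1$, $k\ge0$, and $M'\ge(B+1)^cM$,*

$$\mathcal P^*(B,k,M)\ \le\ \Psi(B,k,M)\ \le\ (B+1)^c\,\mathcal P^*(B,k,M').$$

The guarantee is thus optimal up to polynomial factors in the probability and the list size. To read off the exponent, let

$$E(\chi,r)=\sup_{\lambda,\rho>0}\{-\log(1-p+pg)-\lambda\chi-\rho r\}.$$

This function is convex, hence continuous wherever it is locally finite. At such points with $r>0$, Theorem 3 gives

$$-B^{-1}\log\mathcal P^*(B,\chi B,\lceil e^{rB}\rceil)\to E(\chi,r).$$

We next consider missed opportunities alone. Let $L^*(M,\delta)$ be the infimum of those $\ell$ for which some rule ensures $\mathbb P(L_\infty>\ell)\le\delta$ in every $M$-realizable problem. Theorem 1(ii) gives

$$L^*(M,\delta)\ \le\ \Lambda(M,\delta):=\inf_{(\lambda,\rho)\text{ admissible}}\frac{\rho\log M+\log(1/\delta)}\lambda .$$

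Write KL for the Kullback–Leibler divergence, and set

$$\bar d=\frac{\gamma+(N-1)u}N,\qquad \mathsf I=\tfrac1N\mathrm{KL}(P_\gamma\|P_{\bar d})+\big(1-\tfrac1N\big)\mathrm{KL}(P_u\|P_{\bar d}),\qquad \Gamma=\frac{1-1/N}{\mathsf I}.$$

**Theorem 4** (Minimax number of missed opportunities)**.** *Let $M\to\infty$.*

*(a) If $\delta=M^{-\kappa}$ for a fixed $\kappa>0$, then $L^*(M,\delta)\sim\Lambda(M,\delta)$.*

*(b) If $\delta\in(0,1)$ is fixed, then $L^*(M,\delta)\sim\Lambda(M,\delta)\sim\Gamma\log M$.*

*(c) If $\delta=1/M$, then*

$$L^*(M,\delta)\ \ge\ (1-\gamma^2-o(1))\,\frac{4N}{(\gamma-u)^2}\log\frac M\delta .$$

Since $\gamma$ can be arbitrarily small, no rule satisfies Corollary 2(a) with a constant below 4, for any $N\ge2$.

The lower bounds use a fixed pair and a generator that ignores the history. They also explain why a hypothesis class is needed. For fixed $B$ and a sufficiently long list, Lemma 6 shows that no rule does appreciably better than choosing a candidate uniformly, which collects $Q_B/N$ diagnostic queries on average.

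### 4.3 Probability of correct selection

Theorem 6 of Anonymous (2026) turns a count bound into a selection guarantee. It assumes that, with probability at least $1-\eta$, every agent's deployment-averaged estimation error is at most $r_T(N_{\rm diag}(B),\eta)$, where $r_T$ is deterministic and nonincreasing in its first argument.

Suppose this assumption holds for the data collected in Corollary 2, and that $q_t\ge p$. Put

$$n_0=\max\big\{0,\ pB-\ell(\delta)-\sqrt{(B/2)\log(1/\delta)}\big\}.$$

By a union bound, all errors are at most $r_T(n_0,\eta)$ with probability at least $1-\delta-\eta$. If this value is below half the minimum deployment-value gap, the agent with the highest estimated value is the best agent on that event. This removes the fixed-pair restriction from the acquisition part of the argument. The estimator assumption must still be verified separately.

## 5 CONCLUSION

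We replaced the missed-opportunity term in the diagnostic acquisition bound by a quantity independent of the budget, and we found the optimal exponent and leading constant. Optimality is in the worst case over lists of a given size, so structured classes may allow fewer misses. WDA solves a convex program whose size grows with the list, and we have not evaluated it empirically. Efficient implementations for large classes remain open.

## A PROOFS FOR DIAGNOSTIC ACQUISITION

Both appendices use the following form of the minimax theorem (Sion, 1958). Consider a real function on a product of two convex sets, one of them compact. If it is convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the maximized variable, then the infimum and supremum may be exchanged.

### A.1 Feasibility of the acquisition step

**Lemma 5** (One-round guarantee)**.** *For every nonempty $A_t$ and every strictly positive distribution $v$ on $A_t$, the system (2) has a solution.*

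*Proof.* We drop the index $t$ and write $z_h(x)=\mathbf 1\{h(x)\ne0\}$.

**Step 1: Reducing to the two margins.** For $d,c\in[-1,1]$, let $\mathsf A(d,c)=\sum_yP_d(y)^sP_c(y)^{1-s}$. Hölder's inequality gives $\mathsf A\le1$, with equality at $d=c$. Since $\mathsf A$ is concave in each argument, it does not decrease when either argument moves toward the other. The rearrangement inequality gives $\mathsf A(d,c)\le\mathsf A(|d|,|c|)$.

Let $c'$ be the point of $[a,b]$ nearest to $|c|$. Then

$$\mathsf A(d,c)\le\mathsf A(a,c')\ \text{ if }|d|\le a,\qquad \mathsf A(d,c)\le\mathsf A(b,c')\ \text{ if }|d|\ge b. \tag{4}$$

For the first inequality, either $|c|\le a$ and the right side is one, or $|d|\le a\le c'\le|c|$ and monotonicity applies. For the second, either $|c|\ge b$ and the right side is one, or $|c|\le c'\le b\le|d|$.

**Step 2: Bounding one candidate.** Let $\pi$ be a distribution on $A$, and let $x$ satisfy $\pi\{h:h(x)\in\{+,-\}\}\ge1/N$. We claim that, for any $d_h\in\mathcal J(h(x))$,

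$$\sum_y\Big[\sum_h\pi_h\big(e^{-\lambda z_h(x)}P_{d_h}(y)\big)^s\Big]^{1/s}\le g. \tag{5}$$

For nonnegative $\phi_y$, Hölder duality states that

$$\Big(\sum_y\phi_y^{1/s}\Big)^s=\max_{c\in[-1,1]}\sum_y\phi_yP_c(y)^{1-s}. \tag{6}$$

Hence the $s$-th power of the left side of (5) equals $\sum_h\pi_he^{-\lambda sz_h(x)}\mathsf A(d_h,c)$ for some $c$.

The maps with $h(x)=0$ have mass $\theta(1-1/N)$ for some $\theta\in[0,1]$. Apply the first part of (4) to this mass. Apply the second part to an amount $\theta/N$ of the mass with labels $\pm$. The remaining mass $1-\theta$ has $z_h(x)=1$, and there we use $\mathsf A\le1$. The sum is therefore at most

$$\theta\Big[\big(1-\tfrac1N\big)\mathsf A(a,c')+\tfrac1Ne^{-\lambda s}\mathsf A(b,c')\Big]+(1-\theta)e^{-\lambda s}.$$

By (6), the bracket is at most $G^s$. The whole expression is at most $g^s$, which proves (5).

**Step 3: A convex formulation.** Let $\mathcal K$ be the compact polytope of pairs $(\xi,r)$ in which $\xi$ is a distribution on $\mathcal C$, $r_{xy}(h)\ge0$, and $\sum_hr_{xy}(h)=\xi(x)$ for all $x,y$. Let $\mathcal T$ be the finite set of pairs $(h,d)$ in which $h\in A$ and $d(x)$ is an endpoint of $\mathcal J(h(x))$ for each $x$. Define

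$$F_{h,d}(\xi,r)=v_h^\rho\sum_{x,y}e^{-\lambda z_h(x)}P_{d(x)}(y)\,\frac{\xi(x)^{1+\rho}}{r_{xy}(h)^\rho}.$$

A term is zero if $\xi(x)P_{d(x)}(y)=0$. Otherwise it is infinite if $r_{xy}(h)=0$. Each $F_{h,d}$ is convex and lower semicontinuous, being a nonnegative combination of perspectives of the function $\xi^{1+\rho}$.

For each $y$, every label interval has an endpoint $d$ with $P_d(y)>0$. Thus all the $F_{h,d}$ are finite exactly on the convex set $\mathcal K_0$ where $\xi(x)>0$ implies $r_{xy}(h)>0$ for all $y,h$. The minimax theorem gives

$$\inf_{\mathcal K_0}\max_{\mathcal T}F_{h,d}=\sup_\nu\inf_{\mathcal K_0}\sum_{(h,d)\in\mathcal T}\nu(h,d)F_{h,d}, \tag{7}$$

where $\nu$ ranges over distributions on $\mathcal T$. Since $F_{h,d}\ge0$, mixing $\nu$ with a vanishing multiple of the uniform distribution shows that it suffices to consider $\nu$ of full support.

**Step 4: Responding to $\nu$.** Let $\nu_h$ be the marginal probability of $h$, and let $\bar d_h(x)$ be the conditional mean of $d(x)$ given $h$. Then $\bar d_h(x)\in\mathcal J(h(x))\cap(-1,1)$. Put

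$$\alpha=\sum_h\nu_h^sv_h^{1-s}\le1,\qquad \pi_h=\nu_h^sv_h^{1-s}/\alpha .$$

Every map in $A$ labels some candidate $\pm$. Hence some candidate $x$ receives these labels from $\pi$-mass at least $\max\{1/|\mathcal C|,1/|A|\}\ge1/N$. Let $\xi$ be the point mass at $x$, and set

$$\omega_h(y)=\nu_hv_h^\rho e^{-\lambda z_h(x)}P_{\bar d_h(x)}(y)>0,\qquad r_{xy}(h)=\frac{\omega_h(y)^s}{\sum_{h'}\omega_{h'}(y)^s}.$$

Using $\rho s=1-s$ and then (5),

$$\sum_{\mathcal T}\nu(h,d)F_{h,d}=\sum_y\Big(\sum_h\omega_h(y)^s\Big)^{1/s}\le\alpha^{1/s}g\le g .$$

So (7) is at most $g$. By lower semicontinuity, $\max_{\mathcal T}F_{h,d}$ attains its minimum on $\mathcal K$, necessarily at a point of $\mathcal K_0$. At this point set $v'(h\mid x,y)=r_{xy}(h)/\xi(x)$ when $\xi(x)>0$, and $v'=v$ otherwise. Each maximum in (2) is attained at an endpoint because $P_d$ is affine in $d$. Hence (2) holds. □

### A.2 The acquisition bounds

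*Proof of Theorem 1.* Define

$$\tilde H_t=\mathbf 1\{h\in A_t\},\qquad \tilde Z_t=\mathbf 1\{h\in A_t,\ h_t(x_t)\ne0\},\qquad \Xi_t=\big(w_{t-1}(h)/w_t(h)\big)^\rho .$$

Given $\mathcal G_t$ and $x_t$, the sign $S_t$ has law $P_{D_t(x_t)}$. If $h\in A_t$, soundness allows us to apply (2). If $h\notin A_t$, then $\Xi_t=1$. In both cases,

$$\mathbb E[e^{-\lambda\tilde Z_t}\Xi_t\mid\mathcal G_t]\le g^{\tilde H_t}. \tag{8}$$

Let $Z'_t=Z_t+(1-\tilde H_t)H_t(1-Z_t)$, so that $\sum_{t\le B}Z_t'=N_{\rm diag}(B)+L_B^h$. If $\tilde H_t=1$, soundness gives $Z_t'\ge\tilde Z_t$. If $\tilde H_t=0$, then $Z_t'\ge H_t$ and $\Xi_t=1$. Since $e^{-\lambda}\le g\le1$, both cases give

$$\mathbb E[e^{-\lambda Z_t'}\Xi_t\mid\mathcal G_t]\le g^{H_t}.$$

Moreover, $\mathbb E[g^{H_t}\mid\mathcal F_{t-1}]=1-q_t+q_tg$. Therefore

$$X_B=\prod_{t\le B}\frac{e^{-\lambda Z_t'}\,\Xi_t}{1-q_t+q_tg} \tag{9}$$

is a nonnegative supermartingale with $X_0=1$. Ville's inequality gives $\mathbb P(\sup_BX_B>1/\delta)\le\delta$. Also,

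$$\prod_{t\le B}\Xi_t=(Mw_B(h))^{-\rho}\ge M^{-\rho}.$$

Taking logarithms proves (i).

For (ii), we have $g=e^{-\lambda}$. By (8), $\prod_{t\le B}e^{\lambda(\tilde H_t-\tilde Z_t)}\Xi_t$ is a nonnegative supermartingale starting at one. Soundness gives $\sum_{t\le B}(\tilde H_t-\tilde Z_t)\ge L_B-L_B^h$. Ville's inequality completes the proof. □

*Proof of Corollary 2.* Let $\beta=\sum_y\sqrt{P_a(y)P_b(y)}$. The arithmetic–geometric mean inequality gives

$$\beta^2=\tfrac12\Big(1+ab+\sqrt{(1-a^2)(1-b^2)}\Big)\le1-\tfrac14(b-a)^2=1-N\lambda_1 .$$

Using $2\beta e^{\lambda_1/2}\le1+\beta^2e^{\lambda_1}$, we obtain

$$e^{\lambda_1}G(\lambda_1,1)=\frac{1+2(N-1)\beta e^{\lambda_1/2}+(N-1)^2e^{\lambda_1}}{N^2}\le\frac1N+\frac{N-1}Ne^{\lambda_1}(1-\lambda_1)\le1 .$$

Thus $(\lambda_1,1)$ is admissible, and (a) follows from Theorem 1(ii). Part (c) follows from Theorem 1(i) and

$$-\log(1-q+qe^{-\lambda})\ge q(1-e^{-\lambda})\ge q\lambda(1-\lambda/2).$$

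For (b), let $\theta\in(0,1]$. By Jensen's inequality, the same run of WDA satisfies (8) with $(\lambda,\rho,g)$ replaced by $(\theta\lambda_1,\theta,e^{-\theta\lambda_1})$. The proof of Theorem 1(i) applies unchanged with these values. Together with (3), it shows that for each fixed $\lambda\in(0,\lambda_1]$, with probability at least $1-\delta$,

$$N_{\rm diag}(B)\ge Q_B-\frac{\log M}{\lambda_1}-\frac{\log(1/\delta)}\lambda-\frac{\lambda B}8 .$$

Take $\lambda=\min\{\lambda_1,\lambda_2\}$ with $\lambda_2=\sqrt{8\log(1/\delta)/B}$. The inequalities $1/\lambda\le1/\lambda_1+1/\lambda_2$ and $\lambda\le\lambda_2$ give (b). □

## B PROOFS FOR OPTIMALITY

### B.1 A problem with one relevant feature

Each query has an index in $[N]$ and $M$ binary features. An unknown feature $h^*$ determines the gap between agents 1 and 2. The gap is $\gamma$ when this feature is present and $u'\in[0,u)$ otherwise. Outcomes are binary with $Y_2=1-Y_1$, so an evaluation reveals only a sign $y_t=Y_1-Y_2$ whose mean is the gap. Any other agents always score zero. The target pair is $(1,2)$.

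In each round, the generator draws $H_t\sim\mathrm{Bernoulli}(p)$ and uniform indices $U_{t,h}\in[N]$ for $h\in[M]$, all independently. Candidate $j\in[N]$ has feature $h$ exactly when $H_t=1$ and $U_{t,h}=j$. Map $h$ abstains if no candidate has feature $h$. Otherwise it labels that candidate $+$ and the rest $0$. This problem is $M$-realizable and has $q_t=p$. The indicator $Z_t$ records whether the selected query has feature $h^*$.

We make two reductions.

1. We draw $h^*$ uniformly. A lower bound on the averaged probability then holds for some fixed $h^*$.
2. We calculate with $u'=u$, keeping $Z_t$ as the feature indicator. For any rule, this changes the law of the first $n$ rounds by at most $n(u-u')/2$ in total variation. Strict lower bounds for events determined by these rounds therefore persist for some $u'<u$.

Put $\pi_1=1/N$, $\pi_0=1-1/N$, $W_1=P_\gamma$, and $W_0=P_u$. Record round $t$ by the symbol $\varnothing$ if $H_t=0$, and by $(Z_t,y_t)$ otherwise. Under uniform selection these symbols are independent, with law

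$$\mathsf P(\varnothing)=1-p,\qquad \mathsf P(z,y)=p\,\pi_zW_z(y).$$

Coordinates of probability zero are omitted throughout when $p=1$.

A *type* $\mathbf n=(n_\varnothing,(n_{zy}))$ lists the symbol counts. Write $|\mathbf n|$ for their total, $n_y=n_{0y}+n_{1y}$, $\mathrm{hit}(\mathbf n)=\sum_yn_{1y}$, and $\mathrm{miss}(\mathbf n)=\sum_yn_{0y}$. For real $\mathbf n\ge0$, define

$$C(\mathbf n)=|\mathbf n|\,\mathrm{KL}\big(\mathbf n/|\mathbf n|\,\big\|\,\mathsf P\big),\qquad R(\mathbf n)=\sum_{z,y}n_{zy}\log\frac{n_{zy}}{\pi_zn_y},$$

with $C(0)=R(0)=0$. Both functions are nonnegative, continuous, convex, and positively homogeneous.

We use the standard type bound (Cover & Thomas, 2006, Theorem 11.1.4). For $n$ independent draws from a law $P$ on $m$ symbols, each possible empirical distribution $\tau$ has probability at least $(n+1)^{-m}e^{-n\mathrm{KL}(\tau\|P)}$. In particular, the probability $\mathsf P^n(\mathbf n)$ of type $\mathbf n$ under uniform selection is at least $(n+1)^{-5}e^{-C(\mathbf n)}$.

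**Lemma 6** (Types that no rule can avoid)**.** *Let $\mathbf n$ be an integer type with total $n$, and let $\epsilon\in(0,1)$. Suppose*

$$M\ge2\epsilon^{-2}(n+1)^4\big(n\log(2N)+\log(1/\epsilon)\big)e^{R(\mathbf n)}.$$

*Then, under every rule, the first $n$ rounds have type $\mathbf n$ with probability at least $(1-\epsilon)^2\,\mathsf P^n(\mathbf n)$.*

*Proof.* Condition on the rule's random seed and on a sequence $H_1,\dots,H_n$ with $n_\varnothing$ zeros. Call $\mathbf y\in\{\pm1\}^n$ *compatible* if each sign $y$ occurs $n_y$ times in the rounds with $H_t=1$.

Fix a compatible $\mathbf y$ and a sequence of choices $\mathbf j\in[N]^n$. Let $T(\mathbf j,\mathbf y)$ count the features $h$ for which these choices and signs would have type $\mathbf n$ if $h^*=h$. Over the randomness of $U$, this count is $\mathrm{Binomial}(M,\sigma)$, where

$$\sigma=\prod_y\binom{n_y}{n_{1y}}\pi_0^{n_{0y}}\pi_1^{n_{1y}}\ge(n+1)^{-4}e^{-R(\mathbf n)} .$$

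The inequality is the type bound applied to each factor. The multiplicative Chernoff bound gives

$$\mathbb P\big(T(\mathbf j,\mathbf y)<(1-\epsilon)M\sigma\big)\le e^{-\epsilon^2M\sigma/2}\le\epsilon(2N)^{-n}.$$

There are at most $(2N)^n$ pairs $(\mathbf j,\mathbf y)$. With probability at least $1-\epsilon$, all these counts are therefore at least $(1-\epsilon)M\sigma$.

Fix such a $U$. The rule's choices are now a function $\mathbf j(\mathbf y)$ of the signs. Every feature counted by $T(\mathbf j(\mathbf y),\mathbf y)$ gives $\mathbf y$ the likelihood

$$\prod_{z,y}W_z(y)^{n_{zy}}\prod_{t:H_t=0}W_0(y_t).$$

Average over $h^*$ and sum over compatible $\mathbf y$. The factors from rounds with $H_t=0$ sum to one, so the probability of type $\mathbf n$ is at least

$$(1-\epsilon)\,\sigma\,\frac{(n-n_\varnothing)!}{\prod_yn_y!}\prod_{z,y}W_z(y)^{n_{zy}}=(1-\epsilon)\,(n-n_\varnothing)!\prod_{z,y}\frac{(\pi_zW_z(y))^{n_{zy}}}{n_{zy}!}.$$

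This is $1-\epsilon$ times the probability of $\mathbf n$ under uniform selection, given $H_1,\dots,H_n$. Averaging over $U$, the $H_t$, and the seed proves the lemma. □

**Lemma 7** (Variational formula)**.** *For $\lambda,\rho>0$ and real $n\ge0$,*

$$\min_{|\mathbf n|=n}\{C(\mathbf n)+\rho R(\mathbf n)+\lambda\,\mathrm{hit}(\mathbf n)\}=-n\log\big(1-p+pG(\lambda,\rho)\big).$$

*Proof.* By homogeneity, take $n=1$. Write $n_{zy}=n_y\tau_y(z)$, where each $\tau_y$ is a distribution. The objective is

$$n_\varnothing\log\frac{n_\varnothing}{1-p}+\sum_yn_y\Big[\log\frac{n_y}p+\frac1s\sum_z\tau_y(z)\log\frac{\tau_y(z)}{\pi_z(e^{-\lambda z}W_z(y))^s}\Big].$$

For positive $f_i$, the minimum of $\sum_i\tau_i\log(\tau_i/f_i)$ over distributions $\tau$ is $-\log\sum_if_i$. Apply this identity first to each $\tau_y$, and then to $(n_\varnothing,(n_y)_y)$. □

### B.2 The minimax failure probability

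*Proof of Theorem 3.* For the first inequality, use (9) with a sound and complete map. On the event $\{N_{\rm diag}(B)\le k,\ Q_B\ge pB\}$, the arithmetic–geometric mean inequality gives

$$X_B\ge M^{-\rho}e^{-\lambda k}(1-p+pg)^{-B}.$$

Apply Markov's inequality and take the infimum over $\lambda,\rho$.

For the second inequality, we may assume $\Psi=\Psi(B,k,M)>0$. We split the rounds into two phases. The first has type $\mathbf n$. In the second we record only the numbers $\mathbf m=(m_0,m_1)$ of rounds with $H_t=0$ and $H_t=1$. Let

$$C'(\mathbf m)=|\mathbf m|\,\mathrm{KL}\big(\mathbf m/|\mathbf m|\,\big\|\,(1-p,p)\big).$$

The identity used in Lemma 7 gives $\min_{|\mathbf m|=m}\{C'(\mathbf m)+\lambda m_1\}=-m\log(1-p+pe^{-\lambda})$.

On the simplex $|\mathbf n|+|\mathbf m|=B$, consider

$$C(\mathbf n)+C'(\mathbf m)+\rho\big(R(\mathbf n)-\log M\big)+\lambda\big(\mathrm{hit}(\mathbf n)+m_1-k\big).$$

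For fixed phase lengths, Lemma 7 and the preceding identity give a minimum that is linear in those lengths. The minimum over the simplex is therefore

$$-B\log(1-p+pg)-\rho\log M-\lambda k .$$

Its supremum over $\lambda,\rho$ is $-\log\Psi<\infty$. The minimax theorem and compactness now give real vectors with $|\mathbf n|+|\mathbf m|=B$ and

$$C(\mathbf n)+C'(\mathbf m)=-\log\Psi,\qquad R(\mathbf n)\le\log M,\qquad \mathrm{hit}(\mathbf n)+m_1\le k .$$

Round every coordinate down, and restore the total $B$ by increasing one coordinate $n_{0y}$. This preserves the last constraint and changes every partial sum of coordinates by at most seven. Each of $C,C',R$ is a fixed linear combination of coordinates and of terms $x\log x$ in such partial sums. Each therefore changes by at most $c_1\log(B+1)$, where $c_1=c_1(N,u,\gamma,p)$.

Use the problem of Section B.1 with $M'$ features. If $c$ is large enough, Lemma 6 applies to the rounded $\mathbf n$ with $\epsilon=1/2$. Consider the event that the first phase has this type and the second phase has exactly $m_1$ opportunities. The second-phase indicators $H_t$ are independent of the first phase. Under every rule, the event thus has probability at least

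$$\tfrac14(B+1)^{-7-2c_1}\Psi .$$

Since $Z_t\le H_t$ in this problem, the event implies $N_{\rm diag}(B)\le k$. Also $Q_B=pB$. For large enough $c$, the probability strictly exceeds $(B+1)^{-c}\Psi$. □

### B.3 The minimax number of missed opportunities

*Proof of Theorem 4.* Take $p=1$, so that $|\mathbf n|=\mathrm{hit}(\mathbf n)+\mathrm{miss}(\mathbf n)$. By Lemma 7, $(\lambda,\rho)$ is admissible exactly when

$$\lambda\,\mathrm{miss}(\mathbf n)\le C(\mathbf n)+\rho R(\mathbf n)\quad\text{for all }\mathbf n\ge0. \tag{10}$$

**Part (a).** Here $\Lambda=\ell_\kappa\log M$, where $\ell_\kappa<\infty$ is the infimum of $(\rho+\kappa)/\lambda$ over admissible pairs. We claim that

$$\ell_\kappa=V:=\sup\{\mathrm{miss}(\mathbf n):R(\mathbf n)\le1,\ C(\mathbf n)\le\kappa\}. \tag{11}$$

Inequality (10) gives $V\le\ell_\kappa$. The point $\mathbf n=0$ satisfies both constraints strictly. By Slater's theorem, there are multipliers $\alpha_1,\alpha_2\ge0$ such that

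$$\mathrm{miss}(\mathbf n)-\alpha_1(R(\mathbf n)-1)-\alpha_2(C(\mathbf n)-\kappa)\le V\quad\text{for all }\mathbf n\ge0 .$$

Taking $\mathbf n=0$ gives $\alpha_1+\kappa\alpha_2\le V$. Homogeneity gives $\mathrm{miss}\le\alpha_1R+\alpha_2C$. Both multipliers are positive, since $C$ vanishes at $\mathbf n=\mathsf P$, $R$ vanishes at $n_{zy}=\pi_z$, and miss is positive at both points. By (10), $(1/\alpha_2,\alpha_1/\alpha_2)$ is admissible. Hence $\ell_\kappa\le\alpha_1+\kappa\alpha_2\le V$. This proves (11) and shows that $\ell_\kappa>0$.

Fix $\epsilon\in(0,1)$ and a feasible $\mathbf n$ in (11) with $\mathrm{miss}(\mathbf n)\ge(1-\epsilon)\ell_\kappa$. Let $\mathbf n'=\lfloor(1-\epsilon)\mathbf n\log M\rfloor$, rounded coordinatewise. Then $|\mathbf n'|=O(\log M)$, and homogeneity and continuity give

$$R(\mathbf n')\le(1-\epsilon+o(1))\log M,\qquad C(\mathbf n')\le(1-\epsilon+o(1))\kappa\log M .$$

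For large $M$, Lemma 6 shows that every rule produces type $\mathbf n'$ with probability greater than $M^{-\kappa}$. Therefore

$$L^*\ge\mathrm{miss}(\mathbf n')\ge(1-\epsilon)^2\Lambda-2 .$$

Since $L^*\le\Lambda$ and $\epsilon$ is arbitrary, (a) follows.

**Part (b).** The function $\lambda+\log G(\lambda,\rho)$ is smooth near the origin and vanishes there. Direct differentiation gives the gradient $(1-1/N,\,-\mathsf I)$ at the origin. For every $\Gamma'>\Gamma$, the pair $(\lambda,\Gamma'\lambda)$ is thus admissible for some small $\lambda>0$. This gives $\limsup\Lambda/\log M\le\Gamma$.

For the lower bound, choose a small $\epsilon>0$ with $(1-\epsilon)^2>\delta$, and put $n=\lfloor(1-\epsilon)(\log M)/\mathsf I\rfloor$. Note that $R(\mathsf P)=\mathsf I$ and $\mathrm{miss}(\mathsf P)=1-1/N$. By the law of large numbers, the types with

$$R(\mathbf n)\le(1-\epsilon/2)\log M,\qquad \mathrm{miss}(\mathbf n)\ge(1-2\epsilon)\Gamma\log M$$

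have total $\mathsf P^n$-probability tending to one. For large $M$, Lemma 6 applies to all of them. Summing over these types shows that, under every rule,

$$\mathbb P\big(L_n\ge(1-2\epsilon)\Gamma\log M\big)\ge(1-\epsilon)^2-o(1)>\delta .$$

Letting $\epsilon\to0$ proves (b).

**Part (c).** Put $d_0=u$, $d_1=\gamma$, and $e_z=(d_z+\bar d)/2$. Let $n_{zy}=\pi_zP_{e_z}(y)$. Since $\sum_z\pi_ze_z=\bar d$,

$$C(\mathbf n)=\sum_z\pi_z\mathrm{KL}(P_{e_z}\|P_{d_z}),\qquad R(\mathbf n)=\sum_z\pi_z\mathrm{KL}(P_{e_z}\|P_{\bar d}),\qquad \mathrm{miss}(\mathbf n)=\pi_0 .$$

The second derivative of $d\mapsto\mathrm{KL}(P_d\|P_c)$ is $1/(1-d^2)$. Taylor's theorem therefore gives

$$\mathrm{KL}(P_d\|P_c)\le\frac{(d-c)^2}{2(1-\gamma^2)}\qquad\text{for }c,d\in[0,\gamma].$$

We have $|e_z-d_z|=|e_z-\bar d|=|d_z-\bar d|/2$ and $\sum_z\pi_z(d_z-\bar d)^2=\pi_0\pi_1(\gamma-u)^2$. Thus both $C(\mathbf n)$ and $R(\mathbf n)$ are at most

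$$\frac{\pi_0\pi_1(\gamma-u)^2}{8(1-\gamma^2)}.$$

Dividing $\mathbf n$ by this quantity gives a feasible point in (11) with $\kappa=1$. Hence $\ell_1\ge8(1-\gamma^2)N/(\gamma-u)^2$. Part (a) and the identity $\log(M/\delta)=2\log M$ complete the proof. □
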